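# Exact Regret Exponents for Neural Value Iteration with ε-Greedy Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Viano and Cevher (2022) bounded the regret of value iteration with ReLU networks, experience replay and ε-greedy exploration. For an MDP that requires $K$ exploratory steps, their bounds are $\widetilde O(T^{1-1/e})$. Here $e=(K+2)(1+\frac d{2\alpha})$ for deep networks in Besov spaces, and $e=2K+4$ for two-layer networks in the Barron space. The costs of exploration and of function approximation enter as a product, which looks like an artifact of the analysis. We prove that both exponents are exact for that algorithm: no choice of ε improves them. The Besov lower bound holds for the recommended architecture with full replay. The Barron lower bound holds in dimension $O(\log T)$, for every mini-batch ratio and every width $m\ge\sqrt T$. Its proof shows that noise at frequently visited states exhausts the norm budget, so that every global minimizer ignores the coordinates on which the optimal action depends. Finally, discarding all but an $O(\epsilon^K)$ fraction of the replay memory turns the products into the sums $e=K+2+d/\alpha$ and $e=K+4$.

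## 1 Introduction

Deep Q-networks [2] combine a neural network, ε-greedy exploration and a uniformly sampled replay memory. Liu, Viano and Cevher [1] analysed a value iteration algorithm with these three ingredients, outside the kernel regime. Over $T$ episodes they obtained the regret bounds

$$\widetilde O\Big(T^{\,1-\frac{2\alpha}{(2\alpha+d)(K+2)}}\Big)\quad\text{(Besov)},\qquad \widetilde O\Big(T^{\frac{2K+3}{2K+4}}\Big)\quad\text{(Barron)}.\tag{1}$$

Here $\alpha$ is the smoothness, $d$ is the dimension, and $K$ is the myopic level of the Markov decision process (MDP).

Neither exploration nor statistics explains these rates. For parametric classes, ε-greedy exploration costs only $T^{(K+1)/(K+2)}$ [3]. The least explored part of the MDP receives about $\epsilon^KT$ samples, and accuracy $\epsilon$ requires about $\epsilon^{-4}$ samples in the Barron space. This suggests regret $T^{1-1/(K+4)}$, whereas (1) gives $T^{1-1/(2K+4)}$. The Besov bound has a similar gap.

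We show that the gap belongs to the algorithm, so a better analysis cannot close it. A change to the replay rule does close it.

### 1.1 Technical challenges and contributions

For a fixed horizon, other algorithms beat (1), so the lower bounds cannot be information-theoretic. We have to follow the global minimizers of the training problem through all episodes, on data that those minimizers generate. Greedy policies also correct themselves: an overestimated action is played until its estimate is accurate. Estimation error therefore tends to help exploration, and a hard instance must prevent this.

Our results are as follows.

(*i*) A deep network that can memorize $N$ states incurs regret $\Omega(N^{1/(K+2)}T^{(K+1)/(K+2)})$ under full replay, on an infinitely smooth MDP. For the architecture of [1], this is the first rate in (1).

(*ii*) Two-layer networks with bounded path norm incur regret $\widetilde\Omega(T^{(2K+3)/(2K+4)})$, the second rate in (1).

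(*iii*) Training only on episodes with at least $K$ exploratory steps gives strictly better exponents. In the Barron case the network class is unchanged, so discarding data reduces the worst-case regret by a polynomial factor.

### 1.2 Related work

**Lower bounds for ε-greedy exploration:** Chain MDPs force exponential dependence on the horizon [4], and our instances begin with such a chain. The closest result is [3, Theorem 2]. It bounds from below the number of episodes needed to reach constant accuracy, for a tabular MDP and a function class chosen with it. It does not address the nonparametric exponents in (1). Minimax bounds over all algorithms, such as [14] for Sobolev kernels, answer a different question.

**Least squares under distribution shift:** Ma, Pathak and Wainwright [5, Theorem 3] showed that norm-constrained kernel regression is suboptimal under covariate shift. This is the closest precedent for (*ii*). Amortila, Cao and Krishnamurthy [6] showed that least squares amplifies misspecification by the density ratio. Both lower bounds use a constructed function class and a fixed shift. Our class is the standard network class, our instances are well specified, and the algorithm itself must produce the shift.

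**Neural value iteration:** Recent upper bounds treat adaptive or dependent data [11, 12] and gradient training [13]. We know of no earlier lower bound matching (1).

**Borrowed ideas:** Learning only from exploratory rounds goes back to Epoch-Greedy [7]. The proof of (*i*) plays the negative bias of adaptively sampled means [10] against the positive bias of maximization [17]. The proof of (*ii*) uses a dual certificate, as in support recovery for the Lasso [15].

## 2 Background and preliminaries

**Notation:** We write $\sigma(x)=\max\{x,0\}$ and $\Lambda=\log T$. The symbols $\lesssim,\gtrsim,\asymp$ hide factors independent of $T$, $\epsilon$ and the episode index. The symbol $\widetilde O$ also hides powers of $\Lambda$. The horizon, the number of actions and $K$ are fixed, and $T$ is sufficiently large.

### 2.1 Episodic Markov decision processes

An MDP has horizon $H$, a set $\mathcal A$ of $A$ actions, state-action space $\mathcal X=\mathcal S\times\mathcal A\subseteq[0,1]^d$, and deterministic rewards $r_h\in[0,1]$. Initial states are i.i.d. We write $\mathbb T_hV=r_h+\mathbb P_hV$ for the Bellman backup, and $\mu^\pi_h$ for the law of $(s_h,a_h)$ under a policy $\pi$. If $\tilde\pi^t$ is played in episode $t$, then

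$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\big[V_1^\star(s_1^t)-V_1^{\tilde\pi^t}(s_1^t)\big].$$

Let $\pi_\epsilon$ be the policy that, independently at each step, explores with probability $\epsilon$ by playing a uniform action, and otherwise follows $\pi$.

**Definition 1.** An MDP has *level* $K$ if $\mu_h^\pi\le5(A/\epsilon)^K\mu_h^{\pi'_\epsilon}$ for all Markov policies $\pi,\pi'$, all $h$ and all $\epsilon\in(0,1]$.

Every MDP has level $H$, and the constant 5 is immaterial. In [1, Lemma 3], $K$ is introduced through a lower bound on the replay mass of certain sets, which is then used to change measure. Such a mass bound cannot be uniform in the number of states. We therefore define $K$ by the change of measure itself, in the spirit of [3].

### 2.2 Function spaces

At step $h$, networks must take values in $[0,H_h]$ on $\mathcal X$. The lower bounds hold both for $H_h=H$, as in [1], and for $H_h=H-h+1$. The upper bounds use the second choice, which keeps Bellman backups within the range.

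**Besov spaces:** The class $\mathcal F_{\tt DNN}(L,m,S,B)$ consists of ReLU networks with $L$ affine layers, width $m$, and at most $S$ nonzero parameters, each of magnitude at most $B$ [8].

**Assumption 1.** For every $h$ and every $V:\mathcal S\to[0,H]$, the function $\mathbb T_hV$ is the restriction of a continuous function with $\mathcal B^\alpha_{p,q}([0,1]^d)$ norm at most $R$.

**Barron spaces:** The path norm of $\sum_ib_i\sigma(w_i^\top x+c_i)$ is $\sum_i|b_i|(\|w_i\|_1+|c_i|)$. The class $\mathcal F_{\tt SNN}(m,B)$ consists of such networks with $m$ neurons and path norm at most $B$. The Barron norm is the infinite-width version of the path norm [9].

**Assumption 2.** For every $h$ and every $V:\mathcal S\to[0,H]$, the function $\mathbb T_hV$ is the restriction of a function with Barron norm at most $R$.

## 3 Algorithm: Value iteration with uniform or filtered replay

**Algorithm 1** ([1]). Fix $\epsilon\in[0,1]$ and a mini-batch ratio $\varrho\in(0,1]$. In episode $t$:

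1. Draw a uniformly random batch $I_t$ of $\lceil\varrho(t-1)\rceil$ earlier episodes.
2. Set $V^t_{H+1}=0$. For $h=H,\dots,1$, choose
$$Q_h^t\in\arg\min_{f}\sum_{\tau\in I_t}\big[f(s_h^\tau,a_h^\tau)-r_h(s_h^\tau,a_h^\tau)-V^t_{h+1}(s^\tau_{h+1})\big]^2$$
over the network class, and set $V_h^t=\max_aQ_h^t(\cdot,a)$.
3. Play the ε-greedy policy of $Q^t$.

**Implementations:** The minimizer need not be unique. An *implementation* is a rule for choosing among global minimizers, together with a rule for ties between actions. The first rule may use the past and even the true MDP. The second picks either the smallest tied action or a uniformly random one.

**Filtered replay:** In this variant, $I_t$ consists of all earlier episodes with at least $K$ exploratory steps.

## 4 Main results

### 4.1 A matching lower bound for DNNs in Besov spaces

**Theorem 1.** Fix $K\ge1$, $H=K+1$, $d\ge2$, $c>0$ and Besov parameters $\alpha,p,q$. Let $1\le N\le T^{1-c}$ be an integer, and suppose that

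$$m\ge2N+12,\qquad S\ge8N+48+L,\qquad L\ge3,\qquad B^{L-2}\ge60NH.$$

There is a two-action MDP of level $K$, satisfying Assumption 1 with $R\lesssim H$, with the following property. For every $\epsilon\in[0,1]$, some implementation of Algorithm 1 with $\mathcal F_{\tt DNN}(L,m,S,B)$ and $\varrho=1$ has

$$\mathrm{Regret}(T)\gtrsim N^{\frac1{K+2}}\,T^{\frac{K+1}{K+2}}.$$

If $\epsilon\ge(N/T)^{3/(2K+4)}$, this holds for every implementation.

**Remark:** The architecture of [1, Theorem 1] allows $N\asymp T^{d/(2\alpha+d)}$, which gives the first exponent in (1). Full replay is covered by that theorem, since it occurs whenever $\varrho>1-1/T$.

### 4.2 A matching lower bound for two-layer networks in Barron spaces

**Theorem 2.** Fix $K\ge1$, $H=K+1$, $\varrho\in(0,1]$ and $B\ge70H$. There is a two-action MDP of level $K$ in dimension $d\le2\log T$, satisfying Assumption 2 with $R=70H$, with the following property. For every $m\ge\sqrt T$ and every $\epsilon\in[0,1]$, some implementation of Algorithm 1 with $\mathcal F_{\tt SNN}(m,B)$ has

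$$\mathrm{Regret}(T)\gtrsim T^{\frac{2K+3}{2K+4}}\big/\log^6T.$$

If $\epsilon\ge T^{-3/(4K+8)}$, this holds for every implementation.

**Remark:** In both theorems one MDP works for all $\epsilon$. The range in which every implementation fails contains the $\epsilon$ recommended in [1], with a polynomial margin. Step $K+1$ serves only to produce a Bernoulli outcome from deterministic rewards.

### 4.3 Upper bounds and the gain from filtering

**Theorem 3.** Consider an MDP of level $K$, with $H_h=H-h+1$ and $0<\epsilon\le1/2$, in one of the following settings.

(a) Assumption 1 holds with $\alpha>d/p$. The class is $\mathcal F_{\tt DNN}$ with $L\asymp\log N$, $m\asymp N$, $S\asymp N\log N$ and $B=N^{\Theta(1)}$, for suitable constants and a sufficiently large $N\le T$. Put $\mathcal E(n)=N/n+N^{-2\alpha/d}$.

(b) Assumption 2 holds. The class is $\mathcal F_{\tt SNN}(m,B)$ with a fixed $B\ge\max\{R,H\}$. Put $\mathcal E(n)=d/\sqrt n+d/m$.

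Then every implementation satisfies

$$\mathrm{Regret}(T)=\begin{cases}\widetilde O\big(\epsilon T+T\sqrt{\epsilon^{-K}\mathcal E(T)}\big)&\text{with uniform replay},\\[2pt] \widetilde O\big(\epsilon T+T\sqrt{\mathcal E(\epsilon^KT)}\big)&\text{with filtered replay}.\end{cases}$$

**Remark:** The first line recovers (1), for $d=O(\log T)$ in case (b). We include it so that the upper and lower bounds concern the same model, without the independence assumption of [1].

Write the regret as $T^{1-1/e}$ up to logarithms, and take $\epsilon=T^{-1/e}$. The three theorems give the following values of $e$.

| | Uniform replay (exact) | Filtered replay (achieved) |
|---|---|---|
| Besov, $\alpha>d/p$ | $(K+2)(1+\frac d{2\alpha})$, for $N\asymp T^{\frac d{2\alpha+d}}$ and $\varrho=1$ | $K+2+\frac d\alpha$, for $N\asymp T^{\frac d{(K+2)\alpha+d}}$ |
| Barron, $d=O(\log T)$, $m\ge\sqrt T$ | $2K+4$ | $K+4$ |

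## 5 Discussion on architecture and replay

**Width:** The size $T^{d/(2\alpha+d)}$ suits regression with $T$ samples, but the decisive states may receive only $\epsilon^KT$. Theorem 1 shows that the network can spend its capacity memorizing noise at those states.

**Norm constraints:** A bounded path norm causes the opposite failure. After $t$ episodes, one unit of norm spent on noise lowers the total squared loss by about $\sqrt t$. A true feature is learned only if it offers a comparable reduction. Data from well-explored states thus raise the evidence required everywhere else.

**Replay:** Filtering removes this competition. Already for $K=1$, it improves the Barron rate from $T^{5/6}$ to $T^{4/5}$.

## 6 Proof outline

**A common MDP:** The learner must decline $K$ successive offers to stop. The last offer is made at a random *context*. Going on at suitable contexts gains order $\delta$. Exploration costs order $\epsilon T$, so we may assume $\epsilon\le\delta$.

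**Deep networks:** There are $N$ identical contexts, and the network estimates each one separately. By the arcsine law, most estimates stay below the stopping reward for order $\delta^{-2}$ samples. Each such sample needs an exploratory action. Estimates above the stopping reward are corrected too quickly to make the contexts attractive from earlier steps. The learner remains suboptimal while $\delta^KT\lesssim N\delta^{-2}$.

**Two-layer networks:** About $\delta^{-2}$ contexts carry a random sign pattern of amplitude $\delta$. Its correlation with any neuron is at most about $\delta^2$. With $n$ samples it is therefore ignored while $n\delta^2\ll\sqrt t$. The average value of going on is unfavourable, and this is learned once $n\delta\gg\sqrt t$. Between these two thresholds the greedy policy stops, so $n$ grows only at rate $\epsilon^K$. The learner remains suboptimal while $\delta^{K+2}\sqrt T\ll1$.

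## 7 Conclusion

Both exponents of [1] are exact for the algorithm studied there, and both can be beaten with the same exploration rule. The lower bounds concern a constant exploration rate. For deep networks, we leave open whether a fixed ratio $\varrho<1$, or a smaller architecture with uniform replay, gives a better exponent. We do not claim that filtered replay is optimal.

---

Appendix A gives the construction shared by the lower bounds. Appendices B, C and D prove Theorems 1, 2 and 3.

## A The common construction

### A.1 The MDP

Let $\delta$ be polynomially small in $T$. The actions are $0$ (*stop*) and $1$ (*go*). There are five special states $\ell,\ell',o,\top,\bot$, a set $Z$ of contexts, and a set $U$ of noise states. The initial state is uniform on the special states.

At steps $h<K$, the pair $(\ell,0)$ pays $\gamma_h=\frac12+(K-h)\delta$ and leads to $\bot$. Every other pair at a special state pays 0 and keeps the state. On entering step $K$, the state $\ell$ is replaced by a uniform context and $\ell'$ by a uniform noise state. For $K=1$, this replacement is applied to the initial state.

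Step $K$ leads to $\top$ or $\bot$ as follows.

| Pair | Reward | Probability of $\top$ |
|---|---|---|
| $(o,0)$, and $(z,0)$ for $z\in Z$ | $1/2$ | $0$ |
| $(z,1)$ for $z\in Z$ | $0$ | $\omega(z)$ |
| $(u,a)$ for $u\in U$ | $0$ | $1/2$ |
| $(\top,a)$ | $0$ | $1$ |

At step $H=K+1$, the state $\top$ pays 1. All unspecified pairs pay 0 and lead to $\bot$. An episode that reaches a context is an *arrival*.

**Lemma 1.** This MDP has level $K$, and every implementation has $\mathrm{Regret}(T)\ge\epsilon T/20$.

*Proof.* For $h\le K$, comparing trajectory probabilities gives $\mu_h^\pi\le(2/\epsilon)^h\mu_h^{\pi'_\epsilon}$. At step $H$ only $\top$ and $\bot$ occur, each with probability at least $1/5$, so the ratio is at most $10/\epsilon$. Finally, each episode plays $(o,1)$ at step $K$ with probability at least $\epsilon/10$, and this loses $1/2$. ∎

We aim at regret of order $\delta T$, so from now on $\epsilon\le\delta$. There are two regimes.

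- In the *moderate* regime, $\delta^{3/2}\le\epsilon\le\delta$, and the implementation is arbitrary.
- In the *small* regime, $\epsilon<\delta^{3/2}$, and we choose the implementation.

In both constructions, the class can take arbitrary values in $[0,H_h]$ on the ten special pairs. At a step $h\ne K$, every minimizer therefore equals the mean target, clipped at $H_h$, on each pair in the batch.

In the small regime we break ties towards stop. At steps $h\ne K$, we give each special pair absent from the batch the value $\min\{\mathbb T_hV^t_{h+1},H_h\}$. The choice at step $K$ is specified later.

### A.2 When the greedy policy stops

"With high probability" means with probability $1-O(T^{-2})$. Besides ordinary Chernoff bounds, we use two standard variants. Each application fails with probability at most $T^{-4}$, and there are $O(T^2)$ applications.

**(C1)** For adapted events with conditional probabilities $p_\tau$, the number $n_t$ of occurrences up to time $t$ satisfies, for all $t$,
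$$n_t\le2\sum_{\tau\le t}p_\tau+O(\Lambda),\qquad\sum_{\tau\le t}p_\tau\le2n_t+O(\Lambda).$$

**(C2)** A set of $n\ge\Lambda^2$ earlier episodes, determined by the history, has at least $\varrho n/2$ members in $I_t$.

Put $t_1=\lceil\Lambda^3\delta^{-3/2}\rceil$. In the moderate regime, (C1) and (C2) give the following.

**(C3)** Once a given state, or the set $Z$, has been visited $t_1/10$ times at a given step, both actions appear there in every later batch.

**Lemma 2.** With high probability, the following hold for all $t\le T$.

(a) If $t>t_1$, or if the regime is small, then $V_H^t(\top)=1$ and $V_H^t(\bot)=0$.

(b) Let $K\ge2$. Suppose that at least $t_1$ arrivals precede episode $t$, and that the average $\bar V$ of $V_K^t$ over the arrivals in the batch is less than $\frac12+\delta$. In the moderate regime, suppose also that $V_K^t(\bot)\le1$. Then the greedy policy stops at $\ell$ at every step $h<K$.

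*Proof.* After $t_1$ episodes, each of $\top,\bot$ has been visited $t_1/10$ times at every step. Part (a) follows from (C3), or from our choice in the small regime.

In (b), the state $\ell$ has also been visited $t_1$ times at every step $h<K$. Put $v=V_K^t(\bot)$. The same reasoning gives $V_h^t(\bot)=v$ for all $h<K$, and

$$Q_h^t(\ell,0)=\min\{\gamma_h+v,H_h\},\qquad Q_{K-1}^t(\ell,1)=\bar V,\qquad Q_h^t(\ell,1)=V_{h+1}^t(\ell)\quad(h<K-1).$$

The stopping values are at least $\frac12+\delta$ and are non-increasing in $h$. In the moderate regime they are strictly decreasing, because $\gamma_h+v\le2\le H_h$. Backward induction proves the claim. ∎

## B Proof of the lower bound for deep ReLU networks

Take $|Z|=N$, $|U|=1$ and

$$\delta=c_0(N/T)^{1/(K+2)},\qquad\omega\equiv\tfrac12+K\delta,\qquad j=\delta^{K-1}T/N=c_0^{K+2}\delta^{-3}.$$

Here $c_0$ is a small constant. Implied constants in this appendix do not depend on it. An episode that starts at $\ell$ and stops at some step $h\le K$ loses at least $\delta$.

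### B.1 Smoothness and interpolation

Let $\mathcal S=[0,1]^{d-1}$, and let $x_d$ be the action. On the first axis, place the special states and the noise state at $0,0.1,\dots,0.5$. Place the contexts at $0.6+0.4i/N$ for $1\le i\le N$.

All contexts have the same dynamics. We can therefore extend rewards and transitions to the cube by a fixed smooth partition of unity in $x_1$ and linear interpolation in $x_d$. Every backup is then a combination of 14 fixed smooth functions, with coefficients in $[0,H+1]$. This proves Assumption 1.

The map $y(x)=(x_1+2x_d)/3$ separates the $2N+12$ pairs above by at least $1/(30N)$. Given values in $[0,H_h]$ on these pairs, interpolate linearly in $y$ and extend by constants. The interpolant takes values in $[0,H_h]$ and has the form

$$g_0+\sum_{i=1}^{2N+12}g_i\,\sigma(y-y_i),\qquad|g_i|\le60NH.$$

Two affine layers with parameters bounded by 1 compute this function divided by $60NH$. Each remaining layer multiplies it by $(60NH)^{1/(L-2)}\le B$. This uses at most $8N+48+L$ nonzero parameters, so the class interpolates arbitrary values.

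Consequently, every minimizer equals the mean target on observed pairs at step $K$ as well. In the small regime, we give unobserved pairs their exact backups.

Draw in advance the outcomes of successive plays of $(z,1)$. Let $\hat\omega_{z,n}$ be the mean of the first $n$, with $\hat\omega_{z,0}=\omega$. With high probability, once $z$ has had $t_1$ arrivals,

$$Q_K^t(z,0)=\tfrac12,\qquad Q_K^t(z,1)=\hat\omega_{z,n},\tag{2}$$

where $n$ is the current number of plays of $(z,1)$.

Let $T_*$ be the episode of the $\lceil8Nj\rceil$-th arrival, or $T$ if that is earlier. By Chernoff bounds, the following also hold with high probability.

- For $2Nt_1\le k\le T$, each context receives between $k/(2N)$ and $2k/N$ of the first $k$ arrivals.
- Up to $T_*$, each context has at most $17j$ arrivals and at most $20\delta j$ exploratory actions.

### B.2 Most contexts are trapped

Let $G$ be the number of plays of go at contexts up to $T_*$.

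**Lemma 3.** $\mathbb EG\lesssim\sqrt{c_0}\,Nj$.

*Proof.* On the events above, $(z,1)$ is played at most $t_1+20\delta j\le21\delta j$ times while its current mean is below $1/2$. Put $n_1=\lceil c_0^2\delta^{-2}\rceil$. Call $z$ *trapped* if $\hat\omega_{z,n}<1/2$ for more than $21\delta j$ indices $n\le n_1$. At a trapped context, go is played at most $n_1$ times.

We have $21\delta j/n_1\le21c_0$. For a fair random walk, the arcsine law [16] states that the fraction of negative partial sums is at most $x$ with limiting probability $\frac2\pi\arcsin\sqrt x\le\sqrt x$. By Pinsker's inequality, our first $n_1$ outcomes are within total variation distance $O(\delta\sqrt{n_1})=O(c_0)$ of fair coins. So $z$ fails to be trapped with probability $O(\sqrt{c_0})$.

Thus $\mathbb EG\lesssim N(n_1+\sqrt{c_0}\,j)$, and $n_1=o(j)$. ∎

### B.3 Proof of Theorem 1

If $K=1$, then $Nj=T$ and $T_*=T$. The regret is at least $\delta(T/5-\mathbb EG)\ge\delta T/10$ for small $c_0$.

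Let $K\ge2$, and write $e_z=(\hat\omega_{z,n}-\frac12)_+$ for the current excess at $z$. Call an episode

- *late* if at least $2Nt_1$ arrivals precede it;
- *open* if it is late, (2) holds for all $z$, and $N^{-1}\sum_ze_z\ge\delta/2$;
- *closed* if the greedy policy stops at $\ell$ at every step $h<K$.

These properties are determined before the episode is played. With high probability, every late episode that is not open has $V_K^t(\bot)=0$ and

$$\bar V\le\tfrac12+\tfrac2N\textstyle\sum_ze_z<\tfrac12+\delta.$$

It is then closed by Lemma 2. The expected number of arrivals in closed episodes is at most $\epsilon^{K-1}T\le Nj$.

Let $Y$ count the arrivals in open episodes up to $T_*$. The context of an arrival is uniform. If its excess is positive, then go is greedy and is played with probability at least $1/2$. Hence

$$\frac\delta2\,\mathbb EY\le\mathbb E\sum_{\text{open arrivals}}e_z\le2\,\mathbb E\sum_{\text{plays of }(z,1)}e_z.$$

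Now $e_z\le K\delta+|\hat\omega_{z,n}-\omega|$, and each pair $(z,n)$ occurs at most once in the last sum. Therefore

$$\delta\,\mathbb EY\lesssim\delta\,\mathbb EG+N\sum_{1\le n\le17j}n^{-1/2}\lesssim\delta\sqrt{c_0}\,Nj+N\sqrt j.$$

Since $\delta\sqrt j\to\infty$, we get $\mathbb EY\lesssim\sqrt{c_0}\,Nj$.

Episodes that are not late contribute at most $2Nt_1=o(Nj)$ arrivals. For small $c_0$, the expected number of arrivals up to $T_*$ is thus at most $2Nj$. By Markov's inequality, with probability at least $3/4$ there are fewer than $8Nj=o(T)$ arrivals in all $T$ episodes.

With high probability, at least $T/10$ episodes start at $\ell$. Hence $\mathrm{Regret}(T)\gtrsim\delta T$. Together with Lemma 1, this proves the theorem. ∎

## C Proof of the lower bound for two-layer networks

### C.1 The instance

Set

$$\delta=T^{-\frac1{2K+4}}\Lambda^{-3},\qquad\eta=\Lambda^{-4},\qquad\bar T=\lfloor T/\Lambda^3\rfloor.$$

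Let $J=2^{k_0}$ and $M=2^k$ be the largest powers of two not exceeding $\sqrt T/8$ and $\delta^{-2}\Lambda^{-14}$, respectively. Take $U=\{0,1\}^{k_0}$ and $Z=\{0,1\}^k$.

A state has six flag coordinates, one for each of $\ell,\ell',\top,\bot,U,Z$, followed by a noise block and a context block. A noise state $u$ has its flag set and noise block $u$. A context $z$ has its flag set and context block $\eta z$. The states $\ell,\ell',\top,\bot$ have only their flags set, and $o$ is the origin. The action is one further coordinate. Thus $d\le2\log T$ and $|\mathcal X|+1\le\sqrt T$.

A *unit neuron* is a function $\sigma(w^\top x+c)$ with $\|w\|_1+|c|\le1$. Unit neurons have a uniform $T^{-1}$-net of size $e^{O(\Lambda^2)}$. By Hoeffding's inequality for random signs, there is $\theta:Z\to\{\pm1\}$ such that

$$|\mathbb E_z\,\theta(z)\phi(z)|\lesssim\Lambda/\sqrt M\asymp\delta\Lambda^8\tag{3}$$

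for every unit neuron $\phi$ on $\{0,1\}^k$. Define

$$\omega(z)=\tfrac12-\delta+4K\delta\,\theta(z).$$

Taking $\phi=1$ in (3) gives $\mathbb E_z\omega<\frac12$. It also shows that at least a third of the signs are positive, so $\mathbb E_z\max\{\frac12,\omega\}\ge\frac12+K\delta$. A policy that acts identically at all contexts earns at most $\frac12+(K-1)\delta$ from $\ell$. **Such a policy therefore loses at least $\delta/5$ per episode.**

For $g:\mathcal X\to\mathbb R$, let $\|g\|$ be the least path norm of a network equal to $g$ on $\mathcal X$. Its unit ball is the convex hull of the signed unit neurons. By Carathéodory's theorem, $|\mathcal X|+1$ neurons always suffice. So on $\mathcal X$ the class is the convex set

$$\{g:\|g\|\le B\}\cap[0,H_h]^{\mathcal X}.$$

A *cell* is one of the seven state types paired with an action.

**Lemma 4.** The indicators of the 14 cells have norms at most 8, with sum at most 45. A parity on $U\times\{a\}$, extended by zero, has norm $O(\Lambda^2)$. A parity on $Z\times\{a\}$, extended by zero, has norm $O(\Lambda^2/\eta)$. Assumption 2 holds with $R=70H$.

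*Proof.* For a type with flag $F$, the two indicators are $\sigma(F-a)$ and $\sigma(F+a-1)$, of path norms 2 and 3. For $o$ they are $\sigma(1-a-\sum F)$ and $\sigma(a-\sum F)$, of path norms 8 and 7.

For integers $0\le y\le k$ we have the standard identity

$$(-1)^y=1-2\sigma(y)+4\sum_{i=1}^{k-1}(-1)^{i+1}\sigma(y-i).$$

Let $y$ be the sum of the relevant bits, and replace the constant 1 by the cell indicator. Subtract $ka$ or $k(1-a)$ inside every neuron to switch it off for the other action. This proves both parity bounds, with $k_0$ in place of $k$ for $U$.

The Fourier coefficients of $\theta$ have $\ell_1$ norm at most $\sqrt M$. Hence

$$\|\delta\,\theta\,\mathbf 1_{Z\times\{1\}}\|\lesssim\delta\sqrt M\Lambda^6\le1/\Lambda.$$

Every backup is a bounded multiple of this function, plus a function that is constant on cells with values in $[0,H+1]$. Its norm is at most $45(H+1)+1\le70H$. ∎

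### C.2 The price of the norm constraint

All pairs below refer to step $K$. Let $x_\tau$ be the pair played in episode $\tau$, and let

$$y_\tau=r_K(x_\tau)+\mathbf 1\{s_H^\tau=\top\}\in[0,1].$$

These are the regression targets whenever Lemma 2(a) applies. Let $f^\star(x)$ be the mean of $y_\tau$ given $x_\tau=x$, and put $\xi_\tau=y_\tau-f^\star(x_\tau)$. The proof of Lemma 4 gives $\|f^\star\|\le46$.

For a unit neuron $\phi$ on $\{0,1\}^k$, let $W_\tau(\phi)=(y_\tau-\frac12+\delta)\phi(z)$ if $x_\tau=(z,1)$ with $z\in Z$, and $W_\tau(\phi)=0$ otherwise. Write $\mathbb E_\tau$ for expectation given the past and the policy of episode $\tau$.

The batch $I_t$ is independent of the first $t-1$ episodes. Condition on it, and apply Azuma's inequality on the nets. With high probability, for all $t\le T$, all $g$ and all $\phi$,

$$\Big|\sum_{\tau\in I_t}\xi_\tau g(x_\tau)\Big|\lesssim\Lambda\sqrt t\,\|g\|,\qquad\Big|\sum_{\tau\in I_t}\big(W_\tau(\phi)-\mathbb E_\tau W_\tau(\phi)\big)\Big|\lesssim\Lambda\sqrt t.\tag{4}$$

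For $u\in U$, let $n_u$ count the batch episodes at $u$, and let $X_u$ be the sum of their $\xi_\tau$. With high probability, for all $t_1<t\le T$,

$$\max_un_u\lesssim t/J+\Lambda,\qquad\sum_uX_u^2\gtrsim t.\tag{5}$$

Indeed, visits to noise states and their outcomes are i.i.d. and unaffected by actions. Chernoff bounds give the first claim and $\sum_un_u\gtrsim t$. Given the counts, the $X_u$ are independent sums of signs $\pm\frac12$. The Paley–Zygmund inequality gives $\Pr(X_u^2\ge n_u/8)\ge1/12$. By Hoeffding's inequality,
$$\sum_un_u\mathbf 1\{X_u^2\ge n_u/8\}\ge\frac1{24}\sum_un_u$$
except with probability $\exp(-\Omega(\sum_un_u/\max_un_u))$, which is superpolynomially small.

From now on we work on all the high-probability events. Fix an episode $t$ to which Lemma 2(a) applies. Let $f=Q_K^t$, and define the summed residuals

$$\zeta(x)=\sum_{\tau\in I_t:\,x_\tau=x}(y_\tau-f(x)).$$

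**Lemma 5.** There is $\lambda\ge0$ with the following properties.

(a) $\lambda(B-\|g\|)\le\langle\zeta,f-g\rangle$ for every $g\in[0,H_K]^{\mathcal X}$.

(b) $\lambda\lesssim\Lambda\sqrt t$. If $f$ is constant on a cell $C$, then $|\sum_{x\in C}\zeta(x)|\le8\lambda$.

(c) If $t_1<t\le\bar T$, then $\lambda\gtrsim\sqrt t/\Lambda^2$.

*Proof.* The constant $\frac12$ lies in the norm ball and in the interior of the box. Optimality therefore gives $\zeta=\psi+\nu$, where $\psi$ is normal to the ball at $f$ and $\nu$ is normal to the box at $f$. Put $\lambda=\sup_{\|g\|\le1}\langle\psi,g\rangle$. Then $\langle\psi,f\rangle=B\lambda$, and $\langle\nu,f-g\rangle\ge0$ for $g$ in the box. This proves (a).

Since the targets lie in $[0,1]$,

$$\psi=\zeta\ \text{ where }0<f<H_K,\qquad\psi\ge\zeta\ge0\ \text{ where }f=0,\qquad\psi\le\zeta\le0\ \text{ where }f=H_K.\tag{6}$$

Take $g=f^\star$ in (a), and write $\Delta=f-f^\star$. By (4),

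$$\lambda(B-46)+\sum_{\tau\in I_t}\Delta(x_\tau)^2\le\sum_{\tau\in I_t}\xi_\tau\Delta(x_\tau)\lesssim\Lambda\sqrt t.\tag{7}$$

If $f$ is constant on $C$, then (6) gives $|\sum_C\zeta|\le|\sum_C\psi|\le8\lambda$. This proves (b).

For (c), write $\zeta(u,0)+\zeta(u,1)=X_u-\Delta_u$, where $\Delta_u$ sums $\Delta(x_\tau)$ over the batch episodes at $u$. By Cauchy–Schwarz, (5) and (7),

$$\sum_u\Delta_u^2\lesssim(t/J+\Lambda)\Lambda\sqrt t=o(t).$$

Then (5) and (6) imply $\sum_u\psi(u,a)^2\gtrsim t$ for some action $a$. By Parseval's identity, some parity $\chi$ has $|\sum_u\psi(u,a)\chi(u)|\gtrsim\sqrt t$. That parity has norm $O(\Lambda^2)$, which proves (c). ∎

### C.3 Every minimizer ignores the context

Call an episode *blind* if every neuron of $f$ with nonzero output weight has zero weights on the context block. Its policy then acts identically at all contexts.

**Lemma 6.** Let $t_1<t\le\bar T$. Suppose that, for all unit neurons $\phi$,

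$$\Big|\sum_{\tau\in I_t}W_\tau(\phi)\Big|\lesssim\Lambda\sqrt t.\tag{8}$$

Then episode $t$ is blind.

*Proof.* Let $v_i$ be the context weights of neuron $i$, and put $\beta=\sum_i|b_i|\|v_i\|_1$. Setting all $v_i$ to zero gives a function $f^0$ with $\|f^0\|\le B-\beta$. It equals $f$ outside the contexts, is constant on both context cells, and satisfies $|f-f^0|\le\eta\beta$.

Define $g$ by replacing $f$, on each context cell, by its batch average there. If the cell has no sample, use any value of $f$ on it. Then $g$ lies in the box, and

$$\|g\|\le B-\beta+5\eta\beta\le B-\beta/2.$$

On each context cell, $f-g$ has batch sum zero. The cell's contribution to $\langle\zeta,f-g\rangle$ is therefore

$$\sum_\tau(y_\tau-y)\,(f-g)(x_\tau)-\sum_\tau(f-g)(x_\tau)^2$$

for any constant $y$. On the stop cell all targets equal $\frac12$, so this contribution is nonpositive. On the go cell we take $y=\frac12-\delta$.

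For $v\ne0$ and any $c$,

$$\sigma(c+\eta v^\top z)-\sigma(c)=\eta\|v\|_1\big[\sigma(c'+v^\top z/\|v\|_1)-\sigma(c')\big],$$

where $c'$ is $c/(\eta\|v\|_1)$ clipped to $[-1,1]$. Hence $z\mapsto(f-g)(z,1)$ is a combination of unit neurons whose absolute coefficients sum to at most $4\eta\beta$. Lemma 5(a) and (8) now give

$$\lambda\beta/2\lesssim\eta\beta\Lambda\sqrt t=\beta\sqrt t/\Lambda^3.$$

Since $\lambda\gtrsim\sqrt t/\Lambda^2$, we must have $\beta=0$. ∎

We also need the accuracy of the fit on cells. Assign the nominal value $\bar f=\frac12$ to $(o,0)$ and $Z\times\{0\}$, the value $\frac12-\delta$ to $Z\times\{1\}$, and the value $0$ to $(o,1)$ and $(\bot,a)$. Except on $Z\times\{1\}$, all targets in these cells equal the nominal value. If such a cell $C$ has been played $n\ge\Lambda^2$ times, then Lemma 5(b) and (C2) give

$$|f(C)-\bar f(C)|\lesssim\Lambda\sqrt t/n.\tag{9}$$

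For the two context cells, (9) is asserted under the hypotheses of Lemma 6. For $Z\times\{1\}$ it also uses (8) with $\phi=1$.

### C.4 The greedy policy stops at the contexts

Stop could be underestimated at the contexts when it has few samples there. The state $o$ prevents this from affecting the policy.

Write $D(s)=f(s,0)-f(s,1)$. In the moderate regime, call an episode *regular* if $D(o)>0$ and $V_K^t(\bot)\le1$. In the small regime, call it regular if $D(o)\ge0$. Put $t_0=t_1^2$.

**Lemma 7.** With probability $1-o(1)$, for all $t\le T$, the number of irregular episodes in $(t_0,t)$ is $O(\Lambda^2\sqrt t)$.

*Proof.* In the moderate regime, $\epsilon\tau\ge\Lambda^3\sqrt\tau$ for $\tau>t_0$. Each pair at $o$ and $\bot$ has then been played at least $\Lambda^2\sqrt\tau$ times. By (9), every such episode is regular.

In the small regime, put $t_2=\lceil1/\delta\rceil$. During the first $t_2$ episodes, as long as only stop has been played at step $K$, choose a minimizer with zero action weights. Deleting those weights changes neither the loss nor feasibility. With probability $1-o(1)$, none of these episodes explores at step $K$, so all of them stop.

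Let $n_t^a$ count the plays of $(o,a)$ before episode $t$. With high probability, $n_t^0+n_t^1\ge t/10$ for all $t>t_2$. We prove by induction that $n_t^0\ge t/20$ for all such $t$.

Suppose this holds for $\tau\in(t_2,t)$. By (9), such an episode can be irregular only if $n_\tau^1<\Lambda^2\sqrt\tau$. A regular episode plays $(o,1)$ only by exploring. Thus (C1) gives

$$n_t^1\le\Lambda^2\sqrt t+1+2\epsilon t+O(\Lambda)=o(t),$$

which completes the induction.

Each irregular episode plays $(o,1)$ with probability at least $1/10$. At most $\Lambda^2\sqrt t+1$ irregular episodes in $(t_2,t)$ can do so. Another use of (C1) proves the lemma. ∎

**Lemma 8.** Suppose that episode $t>t_0$ is blind and regular, that at least $t_1$ arrivals precede it, and that $f(Z,1)<\frac12$. Then the greedy policy stops at every context, for a suitable choice of minimizer in the small regime.

*Proof.* Otherwise $D(Z)\le0<D(o)$ in the moderate regime, or $D(Z)<0\le D(o)$ in the small regime. In both cases $f(Z,0)<\frac12$ and $D(o)>D(Z)$.

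Let $\beta'$ be the part of the path norm spent on the flag of $Z$. Deleting those weights saves $\beta'$ and replaces $f(Z,a)$ by $f(o,a)$. In particular, $|f(Z,1)-f(o,1)|\le\beta'$.

After the deletion, add $f(Z,1)-f(o,1)$ times the flag of $Z$, which is a unit neuron. The result has norm at most $B$. It differs from $f$ only on $Z\times\{0\}$, where it is larger by $D(o)-D(Z)$. By convexity, we can raise $f(Z,0)$ alone by any amount up to $D(o)-D(Z)$ without leaving the norm ball.

If $Z\times\{0\}$ appears in the batch, a small increase lowers the loss, which is a contradiction. By (C3), this covers the moderate regime. If it does not appear, raising $f(Z,0)$ to $f(Z,1)$ gives another minimizer, whose greedy policy stops. In the small regime we choose that minimizer. ∎

### C.5 Proof of Theorem 2

Let $p_\tau$ be the conditional probability that episode $\tau$ plays go at a context, and put $P_t=\sum_{\tau<t}p_\tau$. We show by induction on $t\in(t_1,\bar T]$ that

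$$P_t\le\frac{\sqrt t}{\delta^2\Lambda^7},\qquad\text{(8) holds},\qquad\text{episode }t\text{ is blind}.\tag{10}$$

Assume (10) for all earlier episodes after $t_1$. Episodes $\tau\le t_0$ contribute at most $\min\{t,t_0\}\le t_1\sqrt t$ to $P_t$. For $\tau>t_0$, put $\kappa_\tau=\Lambda^2\sqrt\tau/\delta\ge t_1$. Assign each episode $\tau\in(t_0,t)$ to the first case that applies.

1. *The cell $Z\times\{1\}$ has fewer than $\kappa_\tau$ earlier plays.* These episodes play it at most $\kappa_t+1$ times in total. By (C1), they contribute $O(\kappa_t)$.

2. *The episode is irregular.* By Lemma 7, these episodes contribute $O(\Lambda^2\sqrt t)$.

In the remaining cases, (9) gives $Q_K^\tau(Z,1)\le\frac12-\delta+O(\delta/\Lambda)<\frac12$. By Lemma 8, the greedy policy stops at every context.

3. *The cell $Z\times\{0\}$ has fewer than $\kappa_\tau$ earlier plays.* Its conditional probability is at least $p_\tau$, and these episodes play it at most $\kappa_t+1$ times. By (C1), they contribute $O(\kappa_t)$.

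4. *All other episodes.* Here (9) also gives $Q_K^\tau(Z,0)<\frac12+\delta$. By Lemma 2(b), the greedy policy stops at $\ell$ at every earlier step. Playing go at a context requires $K$ exploratory steps, so $p_\tau\le\epsilon^K\le\delta^K$.

Since $\delta^{K+2}\sqrt T=\Lambda^{-3(K+2)}\le\Lambda^{-9}$, we obtain

$$P_t\lesssim t_1\sqrt t+\kappa_t+\delta^Kt\lesssim\frac{\sqrt t}{\delta^2}\big(\Lambda^3\delta^{1/2}+\Lambda^2\delta+\Lambda^{-9}\big).$$

The constant does not depend on $t$, so the first claim of (10) follows for large $T$.

We always have $|\mathbb E_\tau W_\tau(\phi)|\le4K\delta$. In a blind episode,

$$\mathbb E_\tau W_\tau(\phi)=4K\delta\,p_\tau\,\mathbb E_z\theta(z)\phi(z).$$

By (3), (4) and $\delta t_1\le\delta\sqrt{t_1t}=o(\sqrt t)$,

$$\Big|\sum_{\tau\in I_t}W_\tau(\phi)\Big|\lesssim\Lambda\sqrt t+\delta t_1+\delta^2\Lambda^8P_t\lesssim\Lambda\sqrt t.$$

This is (8), again with a constant independent of $t$. Lemma 6 completes the induction.

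Thus, with probability $1-o(1)$, every episode in $(t_1,\bar T]$ is blind and loses at least $\delta/5$. The regret is $\gtrsim\delta\bar T\asymp T^{\frac{2K+3}{2K+4}}\Lambda^{-6}$. Lemma 1 covers $\epsilon>\delta$. ∎

## D Proof of the upper bounds

Let $\Gamma_h^t=\mathbb T_hV_{h+1}^t-Q_h^t$, and let $\pi^t$ be the greedy policy. The usual telescoping argument, as in [1, Lemma 1], bounds the regret of episode $t$ by

$$\epsilon H^2+\sum_h\big(\mathbb E_{\pi^\star}|\Gamma_h^t|+\mathbb E_{\pi^t}|\Gamma_h^t|\big).\tag{11}$$

Condition on $I_t$ and put $n=|I_t|$. Under filtered replay, this only conditions each episode's own exploration coins. Let $\mu_h^\tau$ be the conditional law of $(s_h^\tau,a_h^\tau)$ given the past, and let $\bar\mu_h$ be its average over $\tau\in I_t$.

### D.1 Regression on adaptive data

**Lemma 9.** If $n\ge1$, then $\mathbb E\|\Gamma_h^t\|^2_{L^2(\bar\mu_h)}=\widetilde O(\mathcal E(n))$.

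*Proof.* Let $f$ and $f'$ belong to the classes at steps $h$ and $h+1$. Put $V=\max_af'(\cdot,a)$, $x_\tau=(s^\tau_h,a^\tau_h)$ and $y_\tau=r_h(x_\tau)+V(s_{h+1}^\tau)$. The excess loss

$$(f(x_\tau)-y_\tau)^2-(\mathbb T_hV(x_\tau)-y_\tau)^2$$

is bounded, and is Lipschitz in $(f,f')$ for the uniform norm. Its conditional mean is $\|f-\mathbb T_hV\|^2_{L^2(\mu_h^\tau)}$. Its conditional second moment is at most a constant times this mean.

(a) We use two results of Suzuki [8] for the stated architecture. By Proposition 1 there, the Besov ball is approximated uniformly to within $O(N^{-\alpha/d})$ when $\alpha>d/p$. By Lemma 3 there, the logarithm of the uniform $T^{-1}$-covering number is $\widetilde O(N)$. A constant number of extra units clips the approximant to $[0,H_h]$.

Apply Freedman's inequality on the cover. With probability $1-1/T$, every average excess loss lies between one half and twice its average conditional mean, up to an additive $\widetilde O(N/n)$. Comparing $Q_h^t$ with the approximant proves the claim.

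(b) A function of Barron norm at most $B$ is $B$ times an average of signed unit neurons. Sample $k$ of them, with parameters $\tilde w_i=(w_i,c_i)$. By symmetrization and contraction, with Rademacher signs $\varepsilon_i$, the expected uniform error is at most

$$\frac{4B}k\,\mathbb E\Big\|\sum_i\varepsilon_i\tilde w_i\Big\|_1\le4B\sqrt{\frac{d+1}k}.$$

Mixing with the constant $H_h/2$ restores the range, at the cost of one neuron and a constant factor in the error. So the squared approximation error is $O(d/m)$.

Discretizing the sampled parameters bounds the logarithm of the uniform $u$-covering number by $O(d^2u^{-2}\log(2/u))$ for $u\le1$. By Azuma's inequality, the centred average excess loss has sub-Gaussian increments for the uniform metric divided by $\sqrt n$. Dudley's entropy integral, truncated at $1/n$, bounds its expected supremum by $\widetilde O(d/\sqrt n)$. Comparing $Q_h^t$ with the approximant again proves the claim. ∎

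### D.2 Proof of Theorem 3

Under uniform replay, Definition 1 gives $\mu_h^\pi\lesssim\epsilon^{-K}\bar\mu_h$ for every $\pi$. Apply Cauchy–Schwarz and Lemma 9 in (11), and sum over $t$. This gives the first bound.

For filtered replay, we show that $\mu_h^\pi\lesssim\bar\mu_h$. Fix the greedy policy of a retained episode. For $E\subseteq\{1,\dots,H\}$, let $\mu^E$ be the step-$h$ law when exactly the steps in $E$ explore. Let $\mu^{\rm unif}$ be the law under uniform actions. Every policy satisfies $\mu_h^\pi\le A^H\mu^{\rm unif}$.

Applying Definition 1 at a rate $\epsilon_0$ gives

$$\mu^{\rm unif}\le5(A/\epsilon_0)^K\sum_{|E|\le K}\mu^E+5A^K(2A)^H\epsilon_0\,\mu^{\rm unif}.$$

Choose a constant $\epsilon_0$ that makes the last coefficient at most $1/2$. If $E\subseteq E'$ and $|E'|=K$, then $\mu^E\le A^K\mu^{E'}$. It follows that

$$\mu_h^\pi\lesssim\sum_{|E|=K}\mu^E.$$

An episode is retained with probability between $\epsilon^K$ and $2^H\epsilon^K$. Given retention, each $E$ of size $K$ has probability at least $4^{-H}$. Hence $\mu_h^\pi\lesssim\mu_h^\tau$ for every retained $\tau$, as claimed.

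The batch size $n$ is binomial, so $\mathbb E[1/(n+1)]\le1/(\epsilon^Kt)$. An empty batch costs at most $H$, and $\mathcal E(1)\ge1$. By (11), Lemma 9 and Jensen's inequality, the regret of episode $t$ is $\widetilde O\big(\epsilon+\sqrt{\mathcal E(\epsilon^Kt)}\big)$. Summing over $t$ gives the second bound. ∎
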